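# How Much of the Past Does a Random Reservoir Keep? Exponential Bounds for Reservoir Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Reservoir conformal prediction replaces the history of a time series by the state of an untrained recurrent network. We determine the order of the information lost in this step. We consider non-leaky tanh echo state networks with $D$ neurons, independent Gaussian weights and bounded inputs. We assume that the network forgets its initial state exponentially fast, which holds with high probability for spectral radius below $1/2$.

We prove that, for each input history, with high probability the state determines the last $cD$ inputs up to an error $e^{-cD}$. The input scaling stays fixed, so the network does not approach a linear one. Conversely, for stationary inputs with finite differential entropy rate, the determinant of the reservoir's Jacobian limits the accuracy of every readout.

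For stationary ergodic processes whose predictive law has Lipschitz fading memory and satisfies a nondegeneracy condition, it follows that the best history-conditional coverage error attainable from the state, at the worst quantile level, is $e^{-\Theta(D)}$. Reservoir conformal prediction with a distance-based similarity attains this order in the large-sample, low-temperature limit.

## 1 Introduction

A prediction interval for a time series should be valid given everything observed so far. Conformal methods pursue this goal by compressing the past into a summary and calibrating on earlier time steps with a similar summary. ResCP (Neglia et al., 2026) uses an especially cheap summary, the state of an echo state network (ESN) whose weights are drawn at random and never trained.

The guarantee stated for ResCP is conditional on that state. Its authors point out that this is weaker than conditioning on the history, and that the difference depends on how much relevant information the reservoir retains. They leave this amount unquantified.

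The same question is basic to reservoir computing. A reservoir folds an infinite sequence of real numbers into $D$ coordinates, passing each input repeatedly through the same matrix and the same saturating nonlinearity. For a linear reservoir, linear algebra says what survives. For the usual nonlinear random reservoir, we know of no earlier proof that the state retains a number of continuous inputs proportional to $D$.

Our contributions are as follows.

- We prove that the state of an exponentially stable Gaussian tanh ESN determines, for each history with high probability, order $D$ past inputs with exponentially small error (Theorem 3.2).
- We bound the information that any stable tanh ESN with an invertible recurrent matrix can retain about inputs of finite differential entropy rate (Theorem 3.4).
- Under regularity and nondegeneracy assumptions on the process, we show that the history-conditional coverage error of the best readout is $e^{-\Theta(D)}$, and that ResCP with a distance-based similarity attains this order asymptotically (Theorem 3.7).

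Under these assumptions the state is never exactly sufficient, and order $\log(1/\varepsilon)$ neurons are necessary and sufficient for coverage error $\varepsilon$.

## 2 Background and related work

Let $r_t=y_t-\hat y_t$ be the residuals of a fixed forecaster with horizon $H\ge1$. The reservoir input is $x_t\in[-1,1]^d$. Its first coordinate is $r_t$, and any other coordinates are covariates. A *history* is a sequence $x=(\dots,x_{-1},x_0)$ of inputs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.1 Conformal prediction in time series forecasting

Methods for dependent data reweight past residuals by age (Barber et al., 2023), fit their conditional quantiles (Xu & Xie, 2023), or learn a similarity between time steps (Auer et al., 2023). Recent work also treats state matching (Han & Lin, 2026) and conditional coverage for multi-step forecasts (He & Yang, 2026).

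For a stationary process, the target is
$$F(r\mid x_{\le t})=\mathbb P(r_{t+H}\le r\mid x_{\le t}).$$
Given states $h_s$, a temperature $\tau>0$ and the $T$ most recent times $s\le t-H$, ResCP estimates it by
$$\widehat F_{T,\tau}(r\mid h_t)=\frac{\sum_s e^{\mathrm{Sim}(h_t,h_s)/\tau}\,\mathbf 1\{r_{s+H}\le r\}}{\sum_s e^{\mathrm{Sim}(h_t,h_s)/\tau}}. \tag{1}$$

Let $\widehat F$ be any distribution function computed from the past, with quantiles $\widehat Q_\alpha=\inf\{r:\widehat F(r)\ge\alpha\}$. If $F(\cdot\mid x_{\le t})$ is continuous, then
$$\mathrm{err}(\widehat F):=\sup_{0<\alpha<1}\Big|\mathbb P(r_{t+H}\le\widehat Q_\alpha\mid x_{\le t})-\alpha\Big|=\sup_r\big|\widehat F(r)-F(r\mid x_{\le t})\big|. \tag{2}$$
Appendix C checks this identity. Every interval between two estimated quantiles has conditional coverage within $2\,\mathrm{err}(\widehat F)$ of its nominal level. This includes the shortest such interval, which ResCP uses.

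### 2.2 Echo state networks

We study the ESN with leak rate one,
$$h_t=\tanh z_t,\qquad z_t=Wh_{t-1}+Vx_t+b,\qquad h_t\in[-1,1]^D. \tag{3}$$
In a *Gaussian ESN*, all weights are independent of each other and of the data, with
$$W_{ij}\sim N(0,\rho^2/D),\qquad V_{ij}\sim N(0,\sigma_x^2),\qquad b_i\sim N(0,\sigma_b^2).$$
The parameters $\rho,\sigma_x>0$, $\sigma_b\ge0$ and $d$ do not change with $D$. The spectral radius of $W$ tends to $\rho$.

**Memory.** With linear readouts and independent inputs, total memory capacity is at most $D$, and generic linear reservoirs attain this bound (Jaeger, 2002). Nonlinear reservoirs divide the same budget between linear and nonlinear functions of the past (Dambre et al., 2012). These results do not constrain nonlinear readouts such as (1).

Charles et al. (2014) study nonlinear decoding of sparse inputs from linear networks. With noise and limited dynamic range, Ganguli et al. (2008) find memory of order $\sqrt D$. Toyoizumi (2012) obtains nearly extensive memory in a specially designed nonlinear network. Our setting has noiseless dynamics, unstructured weights and continuous inputs.

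**Universality and embedding.** Universality theorems choose the weights (Grigoryeva & Ortega, 2018) or draw them from specially structured distributions (Gonon et al., 2023; Li & Yang, 2022). Embedding results for reservoirs concern inputs generated by finite-dimensional deterministic systems (Hart et al., 2020; Grigoryeva et al., 2023).

Theorem 3.2 separates one given history from all competitors. This order of quantifiers follows the probabilistic Takens theorem of Barański et al. (2020), but our competitors range over an infinite-dimensional space.

## 3 The reservoir state as a summary of the past

Unless indicated otherwise, $c$ and $C$ denote positive constants independent of $D$.

**Definition 3.1 (Exponential echo state property).** Let $0<\theta<1$. An ESN is *$\theta$-stable* if any two runs with the same inputs and initial states in $[-1,1]^D$ satisfy
$$|h_t-\tilde h_t|\le D\theta^t|h_0-\tilde h_0|\qquad\text{for all }t\ge0.$$

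The factor $D$ allows transient growth. A stable ESN assigns to each history $x$ a state $h(x)$, the limit of runs started further and further in the past. The map $h$ is continuous in the product topology. For a stationary input process, we take $h_t=h(x_{\le t})$.

The condition $\|W\|\le\theta$ implies $\theta$-stability. If $2\rho<\theta<1$, a Gaussian ESN satisfies it with probability at least $1-e^{-cD}$ (Davidson & Szarek, 2001). For larger $\rho$, our theorems apply on the event that the ESN is stable.

### 3.1 What the state retains

**Theorem 3.2 (Recall of order $D$ inputs).** Fix $\rho,\sigma_x,\sigma_b,d$ and $\theta\in(0,1)$. There are $c,C>0$ such that the following holds for all sufficiently large $D$, uniformly in the history $x$.

With probability at least $1-e^{-cD}$, a Gaussian ESN either is not $\theta$-stable, or satisfies
$$|h(x')-h(x)|\le\theta^n\quad\Longrightarrow\quad\max_{0\le j\le cn}|x'_{-j}-x_{-j}|\le\theta^{n/3} \tag{4}$$
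for every history $x'$ and every integer $n$ with $C\log D\le n\le cD$.

The proof is in Appendix A. Taking $n=\lfloor cD\rfloor$, any history that reproduces the observed state agrees with the true one, to exponential accuracy, on order $D$ lags. Smaller values of $n$ describe what can be recovered when the final state is read with lower precision.

The number of lags in (4) has the best possible order. Suppose (4) held with $k$ lags, for some $n\ge\log D$, on a set of histories of probability at least $1/2$ under independent uniform inputs. Cover the state cube by at most $(3\sqrt D\,\theta^{-n})^D$ cells of diameter $\theta^n$. The histories in this set that map into any one cell have probability at most $\theta^{nk/3}$. Summing over cells gives $k=O(D)$.

**Discussion.** Inputs at different lags can cancel each other's effect on the state. To exclude this over $n$ steps, we must examine $e^{O(n^2)}$ competing input sequences. A concentration bound of order $e^{-cD}$ for each competitor therefore reaches only $n$ of order $\sqrt D$. We obtain a bound of order $e^{-cnD}$.

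To do so, we reveal the weight matrix one direction at a time, first along the true run and then along the competing run. While the difference of the runs stays near the span of the true run, it can shrink by at most a constant factor per step. Once it leaves that span, we follow it through directions revealed later and later. The competitor may find directions in which the matrix is badly conditioned, but the argument uses each block of directions at most once.

### 3.2 What the state loses

We write $S$ for differential entropy and $I$ for mutual information.

**Assumption 3.3 (Finite entropy rate).** The input process is stationary and ergodic, and $\bar S:=S(x_1\mid x_{\le0})>-\infty$.

A uniformly bounded conditional density is enough for the entropy condition. No mixing rate is required.

For fixed weights with $W$ invertible, define the volume contraction rate
$$J=-\mathbb E\log\left|\det\frac{\partial h_t}{\partial h_{t-1}}\right|=-\log|\det W|+2\sum_{i=1}^D\mathbb E\log\cosh z_{t,i}. \tag{5}$$

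**Theorem 3.4 (Determinant bound).** Consider a $\theta$-stable ESN (3) with arbitrary fixed weights and invertible $W$. Under Assumption 3.3, for every $\ell\ge1$,
$$S(x_{t-\ell+1},\dots,x_t\mid h_t)\ge\ell(\bar S-J).$$

The proof is in Appendix B. It adapts the cell-counting argument of Ruelle (1978). Baxendale (1989) relates relative entropy to volume contraction for stochastic flows.

For scalar inputs, the theorem implies that every estimate of $x_t$ from $h_t$ has mean absolute error at least $e^{\bar S-J}/(2e)$. This holds for trained weights as well as random ones.

### 3.3 Coverage given the entire history

**Assumption 3.5 (Lipschitz fading memory).** There are $M<\infty$ and $\gamma\in(0,1)$ such that, for all histories $x,x'$ in a set of probability one, $F(\cdot\mid x)$ is continuous and
$$\sup_r|F(r\mid x)-F(r\mid x')|\le M\sum_{j\ge0}\gamma^j|x_{-j}-x'_{-j}|.$$

This is a quantitative version of the continuity assumption of Neglia et al. (2026). It allows dependence on the whole past.

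**Assumption 3.6 (Nondegeneracy).** For some nondecreasing $\varphi:\mathbb R\to[0,1]$ and some $\ell\ge1$, the variable
$$\psi_t=\mathbb E[\varphi(r_{t+H})\mid x_{\le t}]$$
depends only on the last $\ell$ inputs and has finite differential entropy.

Some nondegeneracy is necessary for a lower bound, since independent inputs require no memory. Assumption 3.6 concerns just one feature of the predictive law.

For example, take $d=H=1$ and any stationary ergodic solution of
$$r_{t+1}=r_t/2+s(r_{\le t})\epsilon_{t+1}.$$
Here $\epsilon_{t+1}$ is uniform on $[-1/2,1/2]$ and independent of the past. The function $s$ takes values in $[1/2,1]$ and is Lipschitz for the weighted sum in Assumption 3.5. All three assumptions hold, with $\varphi(r)=(1+r)/2$ on $[-1,1]$.

For a stable ESN, define
$$\mathcal E_D=\inf_{\widehat F}\mathbb E\,\mathrm{err}\big(\widehat F(\cdot\mid h_t)\big).$$
The expectation is over the data. The infimum is over all measurable maps from states to distribution functions, including maps chosen with knowledge of the weights and the law of the process.

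We call a similarity *localizing* if it is continuous and, for every $h$, the function $\mathrm{Sim}(h,\cdot)$ is maximized only at $h$. Negative squared distance is localizing. So is cosine similarity after a nonzero constant coordinate is appended to each state.

**Theorem 3.7 (Conditional coverage error of a random reservoir).** Suppose Assumptions 3.3 and 3.5 hold. Fix $\theta\in(0,1)$ and use a localizing similarity. There are $c,C>0$ such that, for all sufficiently large $D$, with probability at least $1-e^{-cD}$ a Gaussian ESN either is not $\theta$-stable or has the following properties.

1. For each $\tau>0$, the limit $\mathcal E_D(\tau)=\lim_{T\to\infty}\mathbb E\,\mathrm{err}(\widehat F_{T,\tau})$ exists and is at least $\mathcal E_D$. Moreover,
$$\limsup_{\tau\downarrow0}\mathcal E_D(\tau)\le e^{-cD}.$$
2. If Assumption 3.6 also holds, then
$$\mathcal E_D\ge e^{-CD}.$$

The proof is in Appendix C. Choosing $\theta\in(2\rho,1)$ removes the stability alternative when $\rho<1/2$.

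**Corollary 3.8 (Required reservoir size).** Let $\rho<1/2$, and suppose Assumptions 3.3, 3.5 and 3.6 hold. For all sufficiently large $D$, with probability at least $1-e^{-cD}$ a Gaussian ESN satisfies
$$e^{-CD}\le\mathcal E_D\le e^{-cD}.$$

**Remark.** These results isolate the error caused by replacing the history with the state. The reservoir is held fixed as the calibration set grows, and we do not bound the number of observations needed to approach the limit. Conditioning is on the entire history of the reservoir's inputs. To condition on the observed series or its covariates, one must include them in $x_t$.

## 4 Conclusion and future work

A stable Gaussian ESN retains, for a typical history, order $D$ inputs with exponential accuracy. For the processes considered here, its state is an exponentially accurate but inexact substitute for the past.

Several questions remain. The constants in the two exponents do not match, and it would be interesting to know when $J$ gives the exact exponent. Our proof does not cover leaky updates, sparse weights, unstable reservoirs or unmodified cosine similarity. It also leaves open whether a single draw of the weights satisfies (4) for every history simultaneously.

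## Appendix

## A Proof of the recall theorem

We begin with two known facts. A standard Gaussian matrix is one with independent $N(0,1)$ entries.

**Lemma A.1 (Adaptive directions).** Let $\Gamma$ be a standard Gaussian matrix with $D$ rows. Let $u_1,u_2,\dots$ be orthonormal vectors and put $g_m=\Gamma u_m$. If each $u_m$ is a measurable function of $g_1,\dots,g_{m-1}$, then the $g_m$ are independent $N(0,I_D)$ vectors.

*Proof.* Inductively, given $g_1,\dots,g_{m-1}$, the restriction of $\Gamma$ to the orthogonal complement of $u_1,\dots,u_{m-1}$ is standard Gaussian. The vector $u_m$ is then fixed. By rotational invariance, its image is standard Gaussian and independent of the remaining restriction. ∎

This is the conditioning technique of Bolthausen (2014) and Bayati & Montanari (2011). Braverman et al. (2020) use a related argument to show that adaptive queries have difficulty finding small singular values.

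**Lemma A.2 (Smallest singular value).** Let $Z$ be a standard Gaussian $N\times l$ matrix, where $D\ge16$, $D/2\le N\le D$ and $2\le l\le D/4$. For $0<\varepsilon\le1$,
$$\mathbb P\big(s_{\min}(Z)\le\varepsilon\sqrt D/11\big)\le\varepsilon^{D/4}.$$

*Proof.* Halko et al. (2011, Proposition 10.4) give
$$\mathbb P\left(s_{\min}(Z)\le\varepsilon\,\frac{N-l+1}{e\sqrt N}\right)\le\varepsilon^{N-l+1}.$$
Now use $N-l+1\ge D/4$, $N\le D$ and $4e<11$. ∎

### Proof of Theorem 3.2

Throughout, $D$ is large and $C_0\log D\le n\le c_0D$. The constants are chosen in the following order.

First comes a constant $K\ge2$ in inequalities (11) and (12) below. It depends only on $\rho,\sigma_x,\sigma_b,d$. Next choose an integer $L\ge2$ and $c_1\in(0,1/2)$ with
$$K^{1/L}\le\theta^{-1/10},\qquad K^{c_1}\le\theta^{-1/10}. \tag{6}$$
Finally take $c_0$ sufficiently small and $C_0$ sufficiently large.

Represent all weights by one standard Gaussian $D\times(D+d+1)$ matrix $\Gamma$, so that
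$$z_t=\Gamma p_t,\qquad p_t=\big(\rho h_{t-1}/\sqrt D,\ \sigma_xx_t,\ \sigma_b\big).$$
We have $|p_t|\le B:=(\rho^2+d\sigma_x^2+\sigma_b^2)^{1/2}$. With probability at least $1-e^{-cD}$ (Davidson & Szarek, 2001),
$$\|\Gamma\|\le3\sqrt D. \tag{7}$$

**Finite runs.** Choose a deterministic set $\mathcal N$ of input sequences indexed by $-n<t\le0$, such that every input sequence is within
$$\eta=\big(\theta/(1+3\rho)\big)^n$$
of some member of $\mathcal N$ at every time. A product grid gives $|\mathcal N|\le e^{Cn^2}$.

Fix $x'\in\mathcal N$. Until the last step of the proof, $h_t$ and $h'_t$ denote the runs with inputs $x$ and $x'$ started from $h_{-n}=h'_{-n}=0$. For $-n<t\le0$, put
$$\delta_t=h'_t-h_t,\qquad q_t=p'_t-p_t.$$
Thus $z'_t-z_t=\Gamma q_t$. Also put $q_1=(\rho\delta_0/\sqrt D,0,0)$.

**Revealing the weights.** Construct orthonormal vectors $u_m\in\mathbb R^{D+d+1}$ by applying Gram–Schmidt, in order, to:

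1. the last $d+1$ coordinate vectors;
2. $p_{-n+1},\dots,p_0$;
3. $p'_{-n+1},\dots,p'_0$.

If a vector is already in the current span, add a new orthogonal unit vector by a fixed measurable rule. Set
$$k_0=d+1+n,\qquad k=k_0+n.$$
After these $k$ directions, add $L$ more by the same rule. We may assume $2k\le D/4$ and $L\le D/4$.

Write $g_m=\Gamma u_m$ and $U_m=\operatorname{span}(u_1,\dots,u_m)$. Each state is computed from the image of a vector already processed. Lemma A.1 therefore shows that the $g_m$ are independent standard Gaussian vectors.

The first $k_0$ directions and their images do not depend on $x'$, and they determine every $z_t$. For $m>d+1$, the last $d+1$ coordinates of $u_m$ vanish, so we also regard $u_m$ as a vector in $\mathbb R^D$.

Apply Lemma A.2 with $\varepsilon=e^{-8}$ and take a union bound over at most $2^D$ sets of rows. With probability at least $1-e^{-D}$,
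$$s_{\min}\big([g_1,\dots,g_{k_0}]_R\big)\ge e^{-8}\sqrt D/11\qquad\text{whenever }|R|=\lceil3D/4\rceil. \tag{8}$$
The subscript $R$ denotes restriction to those rows. This event does not depend on $x'$.

**Conditioning of the later blocks.** Let $R_t$ consist of the $\lceil3D/4\rceil$ indices with the smallest values of $|z_{t,i}|$, with ties broken by index. Put $M_t=\operatorname{diag}(\cosh^2z_{t,i})$.

For $k_0<m\le k$, let $Y_{t,m}\subset\mathbb R^{R_t}$ be the span of the restrictions to $R_t$ of
$$g_1,\dots,g_{m-1},\qquad M_tu_{d+2},\dots,M_tu_m.$$
Its dimension is at most $D/4$. Let $P_{t,m}$ denote restriction to $R_t$ followed by orthogonal projection onto $Y_{t,m}^\perp$. This map has rank at least $D/2$ and is determined by $g_1,\dots,g_{m-1}$. Define
$$\xi_m=\min\left\{1,\ \min_{-n<t\le0}\frac{11}{\sqrt D}\,s_{\min}\big(P_{t,m}[g_m,\dots,g_{m+L-1}]\big)\right\}.$$

Given $g_1,\dots,g_{m-1}$, each projected block is standard Gaussian in an orthonormal basis of $Y_{t,m}^\perp$. Lemma A.2 gives
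$$\mathbb P(\xi_m<\varepsilon\mid g_1,\dots,g_{m-1})\le n\varepsilon^{D/4}\qquad(0<\varepsilon\le1).$$
Consequently,
$$\mathbb E\big[\xi_m^{-D/8}\mid g_1,\dots,g_{m-1}\big]\le1+\int_1^\infty ns^{-2}\,ds=n+1.$$

The variable $\xi_m$ is determined by $g_1,\dots,g_{m+L-1}$. We can therefore iterate this conditional bound within each residue class of $m$ modulo $L$. Each class has at most $n$ indices. Hölder's inequality across the $L$ classes yields
$$\mathbb E\prod_{m=k_0+1}^k\xi_m^{-D/(8L)}\le(n+1)^n.$$
By Markov's inequality and a union bound,
$$\prod_{m=k_0+1}^k\xi_m\ge\theta^{n/10}\qquad\text{for every }x'\in\mathcal N, \tag{9}$$
except with probability at most
$$e^{Cn^2}(n+1)^n\theta^{nD/(80L)}\le\theta^{nD/(160L)}\le e^{-D}.$$
The first inequality holds when $c_0$ is small enough. The second holds because $n\ge C_0\log D$ is large.

From now on, assume (7), (8) and (9). The rest of the proof is deterministic.

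**Two propagation inequalities.** We claim that, for $x'\in\mathcal N$,
$$|\delta_0|\le D^2\theta^n\quad\Longrightarrow\quad|q_t|\le\theta^{n/2}\quad\text{for }-c_1n\le t\le0. \tag{10}$$
Assume the left side. Then $|q_1|\le\rho D^{3/2}\theta^n\le\theta^{n/2}$.

Suppose the conclusion fails, and let $t_*$ be the latest time at which it fails. For $t_*\le t\le0$, we have $|q_{t+1}|\le\theta^{n/2}$, and hence
$$|\delta_t|\le\frac{\sqrt D}{\rho}|q_{t+1}|\le\frac{\sqrt D}{\rho}\theta^{n/2}.$$
The right side tends to zero as $D\to\infty$, uniformly over our range of $n$.

By (7), $|z_t|\le3B\sqrt D$. At most $D/9$ coordinates of $z_t$ exceed $9B$ in absolute value, so $|z_{t,i}|\le9B$ on $R_t$. On these coordinates, $h_{t,i}$ is bounded away from $\pm1$. Taylor's formula for $\operatorname{artanh}$ gives
$$|(\Gamma q_t-M_t\delta_t)_{R_t}|\le C|\delta_t|^2\le CD\theta^n$$
and
$$|(\Gamma q_t)_{R_t}|\le C|\delta_t|\le C\sqrt D\,|q_{t+1}|.$$
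From here through (12), the constants depend only on $\rho,\sigma_x,\sigma_b,d$.

Define the tail distances
$$e_t(m)=\operatorname{dist}(q_t,U_{m-1}).$$
For $t\le0$ we have $q_t\in U_k$, so $e_t(m)=0$ whenever $m>k$. Also, $e_1(m)\le|q_1|$.

For the first inequality, split $q_t=q^\parallel+q^\perp$ along $U_{k_0}$ and its orthogonal complement. By (7) and (8),
$$\frac{e^{-8}\sqrt D}{11}|q^\parallel|\le|(\Gamma q^\parallel)_{R_t}|\le C\sqrt D\,|q_{t+1}|+3\sqrt D\,|q^\perp|.$$
Since $|q^\perp|=e_t(k_0+1)$, we obtain, for $t_*\le t\le0$,
$$|q_t|\le K\max\{|q_{t+1}|,\ e_t(k_0+1)\}. \tag{11}$$

For the second inequality, fix $k_0<m\le k$. Split $q_t$ along $U_{m-1}$, the span of $u_m,\dots,u_{m+L-1}$, and $U_{m+L-1}^\perp$. The map $P_{t,m}\Gamma$ annihilates the first component. The second component has norm at least $e_t(m)-e_t(m+L)$, and the third has norm $e_t(m+L)$. Therefore
$$\frac{|P_{t,m}\Gamma q_t|}{\sqrt D}\ge\frac{\xi_m}{11}\big(e_t(m)-e_t(m+L)\big)-3e_t(m+L).$$

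On the other hand, $P_{t,m}M_t$ annihilates $u_{d+2},\dots,u_m$ and has norm at most $\cosh^2(9B)$. Since $U_m$ contains the last $d+1$ coordinate vectors,
$$\operatorname{dist}\big(\delta_t,\operatorname{span}(u_{d+2},\dots,u_m)\big)=\frac{\sqrt D}{\rho}\,e_{t+1}(m+1).$$
The Taylor estimate now gives
$$|P_{t,m}\Gamma q_t|\le C\sqrt D\,e_{t+1}(m+1)+CD\theta^n.$$
Combining the lower and upper bounds, for $t_*\le t\le0$ and $k_0<m\le k$,
$$e_t(m)\le\frac K{\xi_m}\max\big\{e_t(m+L),\ e_{t+1}(m+1),\ \sqrt D\,\theta^n\big\}. \tag{12}$$

**Iteration.** Start with $|q_{t_*}|$ and repeatedly apply (11), following a term that attains the maximum. If we reach $e_t(k_0+1)$, continue in the same way with (12). Stop on reaching time $1$, an index $m>k$, or the term $\sqrt D\,\theta^n$. In each case, the terminal value is at most $(1+\rho)D^{3/2}\theta^n$.

Time advances at most $c_1n+1$ times. We pass from (11) to (12) at most once. There are at most $n/L+1$ jumps from $m$ to $m+L$, and at most one step to the error term.

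Whenever the iteration continues after using (12), the index $m$ strictly increases. Each factor $\xi_m^{-1}$ is therefore used at most once. By (9) and (6),
$$|q_{t_*}|\le K^{c_1n+n/L+4}\,\theta^{-n/10}(1+\rho)D^{3/2}\theta^n\le K^4(1+\rho)D^{3/2}\theta^{7n/10}.$$
For $C_0$ large enough, the last expression is at most $\theta^{3n/5}<\theta^{n/2}$. This contradicts the choice of $t_*$ and proves (10).

**Infinite histories.** Suppose the ESN is $\theta$-stable. Let $h^{(n)}(x)$ be the final state of the run from zero on the last $n$ inputs of $x$. For every history,
$$|h(x)-h^{(n)}(x)|\le D^{3/2}\theta^n.$$

Now let $x'$ be any history with $|h(x')-h(x)|\le\theta^n$. Approximate its last $n$ inputs by $x''\in\mathcal N$. By (7), $\|W\|\le3\rho$ and $\|V\|\le3\sigma_x\sqrt D$, so
$$|h^{(n)}(x')-h^{(n)}(x'')|\le3\sigma_x\sqrt D\,\eta\sum_{i<n}(3\rho)^i\le3\sigma_x\sqrt D\,\theta^n.$$
The triangle inequality gives $|h^{(n)}(x'')-h^{(n)}(x)|\le D^2\theta^n$. Applying (10) to $x''$, for $-c_1n\le t\le0$ we obtain
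$$|x'_t-x_t|\le\eta+\theta^{n/2}/\sigma_x\le\theta^{n/3}.$$

A union bound over the at most $D$ values of $n$ completes the proof. The events (7)–(9) are jointly measurable in the history $x$ and the weights. ∎

## B Proof of the determinant bound

Write $X=(x_1,\dots,x_m)$, and let $\Phi_X$ be the map from $h_0$ to $h_m$. Because $W$ is invertible, the map $(h,X)\mapsto(\Phi_X(h),X)$ is a smooth diffeomorphism of Euclidean space onto an open set.

Let $A$ be the derivative of $\Phi_X$ at $h_0$. Take $m$ large enough that $D\theta^m\le1$. Stability gives $\|A\|\le1$, and stationarity gives $-\mathbb E\log|\det A|=mJ$.

**Counting cells.** Let $Q$ assign to a point its cell in the dyadic grid of side $\varepsilon$. Let $\mathbb B$ be the centered ball of radius $\varepsilon\sqrt D$.

The pairs $(h_0,X)$ lie in a compact set. Thus, for all sufficiently small $\varepsilon$, uniformly over these pairs, the preimage under $\Phi_X$ of the cell containing $h_m$ lies in $h_0+2A^{-1}\mathbb B$.

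Since $\|A\|\le1$, we have $\mathbb B\subset A^{-1}\mathbb B$. Every grid cell meeting this preimage therefore lies in $h_0+3A^{-1}\mathbb B$. Comparing volumes, there are at most $C_D/|\det A|$ such cells, where $C_D$ depends only on $D$. Writing $\mathrm{Ent}$ for Shannon entropy,
$$\mathrm{Ent}(Qh_0\mid Qh_m,X)\le\log C_D+mJ.$$

Stationarity gives $\mathrm{Ent}(Qh_m)=\mathrm{Ent}(Qh_0)$. Hence
$$I(X;Qh_m)-I(X;Qh_0)=\mathrm{Ent}(Qh_0\mid X)-\mathrm{Ent}(Qh_m\mid X)\le\log C_D+mJ.$$
Let $\varepsilon\downarrow0$. Since $h_0$ is a function of $x_{\le0}$, we have $S(X\mid h_0)\ge m\bar S$. It follows that
$$a_m:=S(x_1,\dots,x_m\mid h_m)\ge m(\bar S-J)-\log C_D. \tag{13}$$

**Passing to a fixed block.** Invertibility makes $h_m$ a function of $h_{m+\ell}$ and $x_{m+1},\dots,x_{m+\ell}$. For all $m,\ell\ge1$, the chain rule and stationarity therefore give
$$a_{m+\ell}=a_\ell+S(x_1,\dots,x_m\mid h_{m+\ell},x_{m+1},\dots,x_{m+\ell})\le a_\ell+a_m.$$
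Thus $a_\ell\ge a_{N\ell}/N$ for every $N$. Applying (13) and letting $N\to\infty$ proves Theorem 3.4. ∎

## C Proofs for conditional coverage

**Verification of (2).** Abbreviate $F(\cdot\mid x_{\le t})$ to $F$. The conditional probability in (2) equals $F(\widehat Q_\alpha)$.

Suppose $\sup|\widehat F-F|\le\varepsilon$. The inequalities $\widehat F(\widehat Q_\alpha-)\le\alpha\le\widehat F(\widehat Q_\alpha)$ and continuity of $F$ give $|F(\widehat Q_\alpha)-\alpha|\le\varepsilon$.

Conversely, suppose the latter bound holds for every $\alpha$. If $\alpha\le\widehat F(r)$, then $\widehat Q_\alpha\le r$, so $F(r)\ge\alpha-\varepsilon$. If $\alpha>\widehat F(r)$, then $\widehat Q_\alpha>r$, so $F(r)\le\alpha+\varepsilon$. Letting $\alpha$ approach $\widehat F(r)$ gives $|F(r)-\widehat F(r)|\le\varepsilon$. ∎

### Proof of Theorem 3.7

By stationarity, take the query time to be $0$. Let $\mu$ be the law of the history.

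**Large calibration sets.** Fix stable weights and $\tau>0$. For $v\in[-1,1]^D$, define the probability measure
$$\pi_{\tau,v}(dx')\propto e^{\mathrm{Sim}(v,h(x'))/\tau}\mu(dx').$$
The pairs $(h_s,r_{s+H})$ are stationary and ergodic. Apply the ergodic theorem to the numerator and denominator of (1), and condition each expected summand on $x_{\le s}$. For fixed $v$ and $r$, almost surely,
$$\widehat F_{T,\tau}(r\mid v)\longrightarrow F_\tau(r\mid v):=\int F(r\mid x')\,\pi_{\tau,v}(dx').$$

The convergence is uniform in $r$, because the limit is a continuous distribution function. It is also uniform in $v$, because the kernel is uniformly continuous and bounded away from zero on the compact state space.

We may therefore substitute the random query $v=h_0$. Bounded convergence gives
$$\mathcal E_D(\tau)=\mathbb E\,\mathrm{err}\big(F_\tau(\cdot\mid h_0)\big)\ge\mathcal E_D.$$

**Upper bound.** Let $c$ be the constant in Theorem 3.2 and take $n=\lfloor cD\rfloor$. By Fubini's theorem and Markov's inequality, outside a set of weights of probability $e^{-cD/2}$, every stable ESN satisfies (4) for a set of histories $x$ of $\mu$-measure at least $1-e^{-cD/2}$.

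For almost every $x$, the state $v=h(x)$ belongs to the support of the state distribution. Since the similarity is localizing, there is $g>0$ such that
$$\mathrm{Sim}(v,v')\le\mathrm{Sim}(v,v)-g\qquad\text{whenever }|v'-v|\ge\theta^n.$$
The set where $\mathrm{Sim}(v,v')>\mathrm{Sim}(v,v)-g/2$ is a neighborhood of $v$ and has positive probability. Hence
$$\pi_{\tau,v}\{x':|h(x')-v|\ge\theta^n\}\longrightarrow0\qquad\text{as }\tau\downarrow0.$$

For almost every $x$ satisfying (4), Assumption 3.5 now gives
$$\limsup_{\tau\downarrow0}\ \sup_r|F_\tau(r\mid h(x))-F(r\mid x)|\le\frac M{1-\gamma}\big(\theta^{n/3}+2\sqrt d\,\gamma^{cn}\big).$$
On the remaining histories, the error is at most one. Integrating and using the reverse Fatou lemma proves part 1, after decreasing $c$.

**Lower bound.** We first bound $J$. The absolute determinant of a standard Gaussian $D\times D$ matrix is distributed as $\prod_{i=1}^D\chi_i$, with independent chi variables. Since $\mathbb E\chi_i^{-1/2}\le Ci^{-1/4}$,
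$$\mathbb E|\det W|^{-1/2}\le C^D\rho^{-D/2}\big(D^D/D!\big)^{1/4}\le e^{C'D}.$$
By Markov's inequality, $-\log|\det W|\le CD$ with probability at least $1-e^{-D}$. On the event (7),
$$2\sum_i\log\cosh z_{t,i}\le2\sqrt D\,|z_t|\le6BD.$$
Thus $J\le CD$ with probability at least $1-e^{-cD}$.

Let $\psi_0$ and $\ell$ be as in Assumption 3.6. A block of $\ell$ inputs has differential entropy at most $\ell d\log2$. Data processing and Theorem 3.4 imply
$$I(\psi_0;h_0)\le I(x_{-\ell+1},\dots,x_0;h_0)\le\ell(d\log2-\bar S+J).$$

For any readout $\widehat F$, put $\widehat\psi=\int\varphi\,d\widehat F(\cdot\mid h_0)$. We can write $\varphi=\int_0^1\mathbf 1\{\varphi>s\}\,ds$, and each set $\{\varphi>s\}$ is a half-line, the whole line or empty. Therefore
$$|\widehat\psi-\psi_0|\le\mathrm{err}\big(\widehat F(\cdot\mid h_0)\big).$$

The Laplace distribution maximizes entropy at a given mean absolute value, so
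$$S(\psi_0)-I(\psi_0;h_0)=S(\psi_0\mid h_0)\le S(\psi_0-\widehat\psi)\le\log\big(2e\,\mathbb E|\psi_0-\widehat\psi|\big).$$
Combining these inequalities and taking the infimum over readouts gives
$$\mathcal E_D\ge\frac1{2e}\exp\big\{S(\psi_0)-\ell(d\log2-\bar S+J)\big\}\ge e^{-CD}.$$
This proves part 2. ∎
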